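# Nonparametric learning with matrix-valued predictors: non-crossing level sets and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary regression on a matrix predictor when the level sets of the regression function are halfspaces with low-rank, two-way sparse coefficients. The existing theory fits each level separately. For a class of halfspaces with complexity $V$, its $L_1$ error bound is at best of order $(V/n)^{1/3}$, unless the function takes finitely many values. We show that this rate is not optimal on a convex feature space, where the boundaries of level sets cannot cross. For every design dominated by a log-concave law, and with no margin condition, a joint estimator attains the rate $(\Gamma/n)^{1/3}+(V/n)^{1/2}$, where $\Gamma$ is $\sqrt V$ up to a logarithm. Matching lower bounds determine the minimax rate up to universal constants in two cases: the uniform design on the cube with any rank and sparsity, and the uniform design on any convex body with unrestricted coefficients. No estimator that ignores the feature space has the same guarantee.

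*Keywords:* Nonparametric learning, sparse and low-rank matrices, level sets, log-concave design, minimax rates

## 1 Introduction

Brain connectivity networks and multichannel recordings give one matrix per subject, and the matrix often has more entries than the study has subjects. Lee, Li, Zhang and Wang [1] proposed a nonparametric model for such data. For a predictor $X\in\mathbb R^{d\times d}$ and a label $y\in\{-1,1\}$, they describe each level set of $\mu(X)=\mathbb P(y=1\mid X)$ by a halfspace. Its coefficient matrix has rank at most $r$ and is supported on $s_1$ rows and $s_2$ columns. Their estimate $\tilde\mu$ averages separately fitted weighted classifiers at resolution $H$. Their main result, Theorem 3, is

$$
\mathbb E_X|\tilde\mu(X)-\mu(X)|\lesssim t_n^{\alpha/(2-\alpha)}+a_n^\alpha+\frac1H+Ht_n,\qquad t_n=\frac{r(s_1+s_2)\log d}{n}. \tag{1}
$$

Here $a_n$ is an approximation error. The theorem assumes the margin condition $\mathbb P(|\mu(X)-\pi|\le t)\lesssim t^{\alpha/(1-\alpha)}$ for small $t$, at all but finitely many levels $\pi$.

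If $\alpha>1/2$, the distribution function of $\mu(X)$ has zero derivative off a finite set, so $\mu(X)$ takes finitely many values. In every other case, (1) is no better than $t_n^{1/3}$. This rate charges for a new coefficient matrix at each level. However, level sets are nested, and two hyperplanes that do not meet inside a high-dimensional convex set are close to parallel. This paper determines how much that constraint is worth.

### 1.1 Contributions

First, we improve the rate. Let $d_1=d_2=d$ and $s_1=s_2=s$, and suppose the entries of $X$ are i.i.d. uniform, the running example of [1]. For every $\mu$ in the model, Theorem 1 gives

$$
\text{regression error}\lesssim\underbrace{\left(\frac{\sqrt{rs}+\sqrt s\,\log(ed/s)}{n}\right)^{1/3}}_{\text{variation across levels}}+\underbrace{\left(\frac{rs+s\log(ed/s)}{n}\right)^{1/2}}_{\text{one coefficient matrix}}.
$$

The factor $rs\log d$ under the cube root becomes $\sqrt{rs}+\sqrt s\log(ed/s)$, and the margin condition disappears. A similar bound holds for every design dominated by an unknown log-concave law, with arbitrary correlations, and under misspecification.

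Second, we prove optimality with no logarithmic gap (Theorem 2). The displayed rate, capped at one, is minimax on the cube for all $n,d,r,s$. Without rank or sparsity constraints, the minimax rate is the same on every convex body of a given dimension.

Third, we show that the gain needs a different estimator (Theorem 3). A method that is not given the feature space, such as that of [1], retains the full complexity under the cube root, up to a factor $\sqrt{\log n}$.

Lastly, a validation step adapts to unknown $(r,s_1,s_2)$. The same step preserves (1) wherever that bound is valid (Corollary 1).

### 1.2 Related work

#### 1.2.1 Regression through level sets

A later version of [1] treats continuous responses [2], and its bound also carries the full complexity under the cube root. Gibbs and Tibshirani [3] combine weighted classifiers from a VC class to control all proper losses. Neither analysis uses the geometry of the feature space. Monotone single index models [4, 5] are the special case of exactly parallel level sets.

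#### 1.2.2 Non-crossing constraints

In quantile regression it is known that non-crossing restricts the increments of the coefficients [6, 7], and that on a cube it acts as a fused $\ell_1$ constraint [8]. We borrow this observation. In that setting the response fixes the scale of each hyperplane. Here the scales are free and must be controlled first. Han and Wellner [9] showed that the shape of the domain also affects rates in convex regression.

#### 1.2.3 Tools

Our estimator is a data-dependent skeleton estimate in the tradition of [10, 11], and it uses pairwise tests of the kind developed by Baraud [12]. Lemma 4 is a variant of the Gaussian comparison of Bizeul and Klartag [13]. Its proof follows their argument and Eldan's trace computation [14]. Paouris and Pathak [15] prove an inequality of the same form for conditioned Gaussian measures.

### 1.3 Notation and organization

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are universal. We write $D=d_1d_2$, $\|g\|_1=\mathbb E|g(X)|$ and $\operatorname{sgn}0=0$. For $v\in\mathbb R^n$, put $|v|_n=n^{-1}\sum_i|v_i|$. Inside $|\cdot|_n$, a function stands for its values at the sample points, whose empirical measure is $\mathbb P_n$. As usual, suprema and near-minimizers are taken to be measurable.

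Section 2 states the problem, and Section 3 develops the geometry. Section 4 defines the estimator, and Section 5 gives the main theorems. The proofs are in the Appendix.

## 2 The learning problem

We observe $n$ i.i.d. copies $(X_i,y_i)$ of $(X,y)$ and put $Y_i=(y_i+1)/2$. The feature space $\mathcal X\subset\mathbb R^{d_1\times d_2}$ is a known closed convex set. Throughout, $2\le s_k\le d_k$ and $1\le r\le\min(s_1,s_2)$.

Let $\mathcal F_m$ consist of the functions $X\mapsto\langle X,B\rangle+b$ for which $B$ has rank at most $mr$, at most $ms_1$ nonzero rows and at most $ms_2$ nonzero columns. Thus $\mathcal F_1$ is the classifier family of [1]. Let $\mathcal H$ consist of the sets $\mathcal X\cap\{f>0\}$ and $\mathcal X\cap\{f\ge0\}$ with $f\in\mathcal F_1$.

**Definition 1** (Model). $\mathcal M(\mathcal X)$ is the set of functions $g\colon\mathcal X\to[0,1]$ such that $\{g\ge\pi\}\in\mathcal H$ for every $\pi$.

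No continuity is required. The coefficient matrix and its support may change with $\pi$.

**Assumption 1** (Design). There are $\kappa\ge1$ and a probability measure $Q$ with a log-concave density such that $Q(\mathcal X)=1$ and $\mathbb P_X\le\kappa Q$.

Neither $Q$ nor $\kappa$ is known, and the design density need not be bounded below. We write $\|\cdot\|$ for the norm of $L_2(Q)$.

The complexity of a single halfspace is

$$
V=r(s_1+s_2)+\sum_{k=1}^2s_k\log\frac{ed_k}{s_k}.
$$

The cost of varying the halfspace across levels will be

$$
\Gamma_{\rm lc}=\sqrt{V\log(e+D/V)}\qquad\text{or}\qquad\Gamma_{\rm iid}=\sqrt{r(s_1+s_2)}+\sum_{k=1}^2\sqrt{s_k}\,\log\frac{ed_k}{s_k}.
$$

Below, $\Gamma$ may always be taken to be $\Gamma_{\rm lc}$. It may be taken to be $\Gamma_{\rm iid}$ when the entries are i.i.d. under $Q$.

## 3 From non-crossing to low complexity

### 3.1 A common scale for nested halfspaces

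Call a chain $S_1\supset\dots\supset S_m$ in $\mathcal H$ *short* if $0<Q(S_1)\le\min\{1/2,\,2Q(S_m)\}$, or if the complements in reverse order have this property.

**Proposition 1** (Common scale). For every short chain there are $f_1,\dots,f_m\in\mathcal F_1$ such that $S_h=\{f_h>0\}$ up to $Q$-null sets,

$$
f_1\ge\dots\ge f_m\ \text{ on }\mathcal X,\qquad\text{and}\qquad\mathbb E_Q(f_1-f_m)\lesssim\min_h\|f_h\|.
$$

A short chain is therefore a path of bounded length, whose directions of travel lie in

$$
\mathcal T=\{f\in\mathcal F_4:\ f\ge0\text{ on }\mathcal X,\ \mathbb E_Qf=1\}.
$$

### 3.2 Entropy of the increments

Let $N(t)$ be the smallest size of a $t$-net of $\mathcal T$ in $L_2(Q)$. Put $\varphi(u)=\min(u^{-1/2},u^{-3/2})$.

**Proposition 2** (Increments). Every $f\in\mathcal T$ has $\|f\|\le C$. There are at most three pairs $(A_a,\tau_a)$ of positive numbers such that

$$
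\sum_aA_a\tau_a=\Gamma,\qquad\log N(t)\lesssim\sum_aA_a\,\varphi(t/\tau_a)\quad\text{for all }t>0.
$$

In words, $\mathcal T$ shows its full dimension $V$ only at scales below roughly $V^{-1/2}$. The next result uses this to describe a whole chain by one free halfspace and a short code.

**Proposition 3** (Coding a chain). Let $0<\epsilon\le1$ and $H=\lceil1/\epsilon\rceil$. There is a set $\mathcal C$ of $H$-tuples of affine functions, with $\log|\mathcal C|\lesssim\Gamma/\epsilon$, that has the following property. For every short chain of length $m\le H$, some $\theta\in\mathcal F_1$ and $(c_h)\in\mathcal C$ satisfy

$$
Q(S_h\,\triangle\,\{\theta>c_h\})\lesssim\epsilon\qquad\text{for all }h\le m.
$$

## 4 Estimation

For a nonempty finite set $\mathcal G\subset[0,1]^n$ and independent random signs $\varepsilon_i$, define

$$
\operatorname{App}(\mathcal G)=\sup_{g\in\mathcal M(\mathcal X)}\min_{v\in\mathcal G}|g-v|_n,\qquad
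\operatorname{Rad}(\mathcal G)=\max_{u\in\mathcal G}\mathbb E_\varepsilon\max_{v\in\mathcal G}\frac1n\sum_i\varepsilon_i\operatorname{sgn}(v_i-u_i).
$$

Neither quantity involves the labels or $Q$. Candidates are compared by the antisymmetric statistic

$$
T(u,v)=\frac1n\sum_i\operatorname{sgn}(v_i-u_i)\Big(Y_i-\frac{u_i+v_i}2\Big).
$$

**Algorithm 1: Joint estimation of all level sets**

**Input:** the data, $\mathcal X$, and $(r,s_1,s_2)$.

1. Minimize $\operatorname{App}(\mathcal G)+\operatorname{Rad}(\mathcal G)$ over $H\le n$ and nonempty $\mathcal G\subset\{0,1/H,\dots,1\}^n$. Call the minimizer $\hat{\mathcal G}$.
2. Choose $\hat v\in\hat{\mathcal G}$ to minimize $\max_{v\in\hat{\mathcal G}}T(\hat v,v)$.
3. Choose $\hat\mu\in\mathcal M(\mathcal X)$ to minimize $|\hat\mu-\hat v|_n$ within $1/n$.

**Output:** $\hat\mu$.

The output belongs to the model, so each of its level sets is a sparse low-rank halfspace. The algorithm is an exhaustive search, and we claim no computational efficiency. The bound (1) likewise concerns global solutions of nonconvex problems.

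## 5 Statistical learning theory

**Theorem 1** (Accuracy of joint estimation). Suppose Assumption 1 holds. For every regression function $\mu$ and every $x>0$, with probability at least $1-3e^{-x}$,

$$
\|\hat\mu-\mu\|_1\le\underbrace{9\inf_{g\in\mathcal M(\mathcal X)}\|g-\mu\|_1}_{\text{approximation error}}+\underbrace{C\kappa\left\{\Big(\frac\Gamma n\Big)^{1/3}+\Big(\frac{V+x}n\Big)^{1/2}\right\}}_{\text{statistical error}}.
$$

For $n\le V^3/\Gamma^2$ the square-root term dominates. In this range, the entire regression function is learned at the parametric rate of a single coefficient matrix.

**Corollary 1** (Adaptation). Fit $[0,1]$-valued estimates $g_1,\dots,g_N$ on half of the sample, and select one by applying Step 2 to the other half. With probability at least $1-2e^{-x}$, its error is at most

$$
5\min_j\|g_j-\mu\|_1+C\sqrt{(\log(2N)+x)/n}.
$$

Consequently, Theorem 1 holds with other constants when $(r,s_1,s_2)$ is unknown. Selection between $\hat\mu$ and $\tilde\mu$ attains, up to constants, both Theorem 1 and (1), each under its own hypotheses.

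For a convex body $\mathcal X$, let $R_n(\mathcal X)$ be the minimax value of $\mathbb E\|\hat\mu-\mu\|_1$ over $\mu\in\mathcal M(\mathcal X)$, when $X$ is uniform on $\mathcal X$.

**Theorem 2** (Minimax rates).

(a) For all $n,d_1,d_2,r,s_1,s_2$,

$$
R_n([-1,1]^{d_1\times d_2})\asymp\min\left\{1,\ (\Gamma_{\rm iid}/n)^{1/3}+(V/n)^{1/2}\right\}.
$$

(b) If the coefficient matrix is unrestricted, then for all $n$ and every convex body $\mathcal X$,

$$
R_n(\mathcal X)\asymp\min\left\{1,\ (\sqrt D/n)^{1/3}+(D/n)^{1/2}\right\}.
$$

**Example 1** (Sample size). Take the cube with $d_1=d_2=d$ and $s_1=s_2=s\le\sqrt d$. When $\mu(X)$ takes infinitely many values, (1) needs $n\gtrsim rs\log d/\epsilon^3$ to certify an error $\epsilon\le c$. The necessary and sufficient sample size is

$$
n\asymp\frac{\sqrt{rs}+\sqrt s\log d}{\epsilon^3}+\frac{rs+s\log d}{\epsilon^2}.
$$

**Theorem 3** (The feature space must be used). Let $n\ge2$ and $n\ge CV\log n$. Let $\check\mu$ be any estimator that maps the data to a $[0,1]$-valued function on the cube without being given $\mathcal X$. There are a polytope $\mathcal X\subset[-1,1]^{d_1\times d_2}$ and $\mu\in\mathcal M(\mathcal X)$ such that, under the uniform design on $\mathcal X$,

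$$
\mathbb E\|\check\mu-\mu\|_1\gtrsim\left(\frac{V}{n\sqrt{\log n}}\right)^{1/3}.
$$

These designs satisfy Assumption 1 with $\kappa=1$. Hence no sharper analysis of the estimator in [1] can yield Theorem 1.

## 6 Discussion

Under a log-concave design, nestedness reduces the complexity in the leading term to about its square root. The gain rests on a design assumption that (1) does not make. Approximation is also measured differently: Theorem 1 compares $\mu$ with one nested family of halfspaces, whereas $a_n$ in (1) is defined level by level.

Two questions remain. One is whether a polynomial-time method can realize the gain. The other is the optimal rate for discrete predictors, such as binary adjacency matrices, which Assumption 1 excludes.

# Appendix

## A Proofs

Facts (F1)–(F7) and Lemmas 1–5 are in Appendix B.

### A.1 Proof of Proposition 1

Taking complements reverses the chain and changes all signs. We may therefore assume that $p=Q(S_1)\le\min\{1/2,2Q(S_m)\}$.

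Let $f_h\in\mathcal F_1$ define $S_h$. Since $0<Q(S_h)<1$, each $f_h$ takes both signs on $\mathcal X$. The image of $\mathcal X$ under $(f_h,f_{h+1})$ is convex and misses the open quadrant $\{(a,b):a<0<b\}$. Separating the two sets gives $\lambda,\lambda'\ge0$, not both zero, with $\lambda f_h\ge\lambda'f_{h+1}$ on $\mathcal X$. Both numbers are positive, because both functions take both signs. After successive rescaling, $f_1\ge\dots\ge f_m$ on $\mathcal X$.

Put $\Delta=f_1-f_m$, which we may assume is nonzero, and let $\phi(t)=Q(f_1>t\Delta)$. Then $\phi(0)=p$ and $\phi(1)\ge p/2$. By Lemma 2,

$$
\frac1p\le\frac45\cdot\frac1{\phi(-1/4)}+\frac15\cdot\frac2p .
$$

Hence $\phi(-1/4)\le4p/3\le2/3$. With $Q$-probability at least $1/3$, we thus have $f_h\le f_1\le-\Delta/4$, and so $|\Delta|\le4|f_h|$. Lemma 1 now gives $\mathbb E_Q\Delta\le\|\Delta\|\lesssim\|f_h\|$. ∎

### A.2 Proof of Proposition 2

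For $f\in\mathcal T$, Markov's inequality gives $Q(|f|\le2)\ge1/2$. Lemma 1 then gives $\|f\|\le C$.

Let $M(t)$ be the largest log-cardinality of a subset of $\mathcal T$ whose pairwise distances lie in $[t,4t]$. Taking a maximal $t$-separated set in each ball of a $2t$-net, and iterating, we get

$$
\log N(t)\le\sum_{j\ge0}M(2^jt). \tag{2}
$$

Since $\sum_{j\ge0}\varphi(2^ju)\lesssim\varphi(u)$, it suffices to prove the stated bound for $M(t)$. Fix a subset $\mathcal B$ as in the definition of $M(t)$.

*Case 1: general $Q$.* Fix $f_0\in\mathcal B$. The functions $e=(f-f_0)/t$, $f\in\mathcal B$, lie in $\mathcal F_8$, are 1-separated, and have norm at most 4. The vectors $(e,-1)$ therefore have pairwise angles at least $c$.

Let $G$ be a standard Gaussian element of the Euclidean space of affine functions, and let $g$ be an independent standard normal variable. The events $\{\langle G,e\rangle>g\}$ have pairwise symmetric differences of probability at least $c$. By Lemma 3, they belong to a class of VC dimension $\lesssim V$. So (F4) gives $M(t)\lesssim V$.

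For a second bound, let $Z\in\mathbb R^D$ be an isotropic affine image of $X\sim Q$. Write each $f\in\mathcal B$ as $1-\langle\beta_f,Z\rangle$, and put

$$
\Phi(z)=\max_{f\in\mathcal B}\langle\beta_f-\beta_{f_0},z\rangle .
$$

This function is $4t$-Lipschitz. Also $\mathbb E\Phi(Z)\le1$, since $\langle\beta_f,Z\rangle\le1$ and $\mathbb EZ=0$. Sudakov's inequality (F5) and Lemma 4 give $\log|\mathcal B|\lesssim p/t^2+D2^{-p}$ for every even $p\ge2$. Taking the least such $p$ with $2^p\ge Dt^2$ yields

$$
M(t)\lesssim\min\{V,\ t^{-2}\log(e+Dt^2)\}.
$$

Put $L=\log(e+D/V)$ and $\tau=\sqrt{L/V}$. For $t=u\tau$ with $u\ge1$, we have $\log(e+Dt^2)\lesssim L\sqrt u$. Thus $M(t)\lesssim V\varphi(t/\tau)$ for all $t$, and $V\tau=\Gamma_{\rm lc}$.

*Case 2: i.i.d. entries.* Let $Z$ be the matrix of standardized entries. Each $f\in\mathcal T$ equals $1+\langle B,Z\rangle$, where $B$ has rank at most $4r$ and support within $4s_1$ rows and $4s_2$ columns. Distances between functions are Frobenius distances between these matrices. By (F1) and independence, the support of $Z$ contains $[-1/9,1/9]^{d_1\times d_2}$. Nonnegativity of $f$ therefore forces

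$$
\sum_{i,j}|B_{ij}|\le9.
$$

We may assume $t\le18$, since otherwise $M(t)=0$. Put $k=\lceil(36/t)^2\rceil\asymp t^{-2}$. Form $B'$ by restricting $B$ to its $k$ nonzero rows and $k$ nonzero columns of largest $\ell_1$ norm, or to all of them if there are fewer. Every discarded entry is at most $9/k$ in absolute value, so $\|B-B'\|_F\le9/\sqrt k\le t/4$.

For $a=1,2$, put $A_a=s_a\log(ed_a/s_a)$ and $\tau_a=s_a^{-1/2}$. If $k\ge s_1$, the logarithm of the number of possible retained row sets is at most $4A_1$. If $k<s_1$, it is at most

$$
k\log(ed_1/k)\le A_1\frac k{s_1}\log\frac{es_1}k\lesssim A_1(k/s_1)^{3/4}.
$$

In both cases it is $\lesssim A_1\varphi(t/\tau_1)$. Columns contribute $A_2\varphi(t/\tau_2)$ in the same way.

It remains to count the elements of $\mathcal B$ with given retained rows and columns. Their matrices $B'$ are $t/2$-separated. A difference $W$ of two of them has entrywise $\ell_1$ norm at most 18, Frobenius norm at most $5t$, and rank at most $8r$. Let $G$ be a standard Gaussian matrix on the retained block. Let $G_\lambda$ keep only those entries of $G$ that exceed $\lambda$ in absolute value. Then

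$$
\langle G,W\rangle\le18\lambda+5t\sqrt{8r}\,\|G_\lambda\|_{\rm op}.
$$

Latała's inequality (F5) gives $\mathbb E\|G_\lambda\|_{\rm op}\lesssim\sqrt{s_1+s_2}\,(1+\lambda)^{-3}$. Put $A_0=r(s_1+s_2)$, $\tau_0=A_0^{-1/2}$ and $u=t/\tau_0$. By Sudakov's inequality, the logarithm of the count is

$$
\lesssim A_0\{\lambda^2u^{-2}+(1+\lambda)^{-6}\}.
$$

Take $\lambda=0$ if $u\le1$, and $\lambda=u^{1/4}$ otherwise. The bound becomes $CA_0\varphi(u)$. Finally, $\sum_{a=0}^2A_a\tau_a=\Gamma_{\rm iid}$. ∎

### A.3 Proof of Proposition 3

Take the functions $f_h$ from Proposition 1 and put $\theta=f_1$. If they all coincide, the zero tuple works, and we include it in $\mathcal C$. Otherwise, rescale so that $\mathbb E_Q(f_1-f_m)=1$. Then $\|f_h\|\ge c$ for all $h$.

Put $u_h=\mathbb E_Q(f_1-f_h)$ and $\gamma(u_h)=f_1-f_h$, and extend $\gamma$ to $[0,1]$ by linear interpolation. This is well defined, because $u_h=u_{h'}$ implies $f_h=f_{h'}$. We have $\gamma(0)=0$ and

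$$
\gamma(v)-\gamma(u)\in(v-u)\mathcal T\qquad\text{for }u<v.
$$

Choose $J$ with $2^{-J}\le\epsilon<2^{1-J}$. For $1\le j\le J$, define

$$
z_{aj}=2^j\epsilon/\tau_a,\qquad\chi(z)=\min(z,1/z)^{1/4},\qquad t_j=2^j\epsilon\sum_a\chi(z_{aj}).
$$

For each of the $2^j$ dyadic intervals of length $2^{-j}$, multiply the increment of $\gamma$ by $2^j$ and record a nearest point in a fixed minimal $t_j$-net of $\mathcal T$. Since $\varphi$ decreases and $t_j/\tau_a\ge z_{aj}\chi(z_{aj})$, the logarithm of the number of possible records is at most

$$
\sum_j2^j\log N(t_j)\lesssim\sum_a\frac{A_a\tau_a}\epsilon\sum_jz_{aj}\,\varphi\big(z_{aj}\chi(z_{aj})\big)\lesssim\frac\Gamma\epsilon .
$$

The last step uses $z\varphi(z\chi(z))=\min(z^{3/8},z^{-1/8})$, which has a bounded sum along any dyadic sequence.

Also record each $u_h$, rounded down to the grid $\{0,2^{-J},\dots,1-2^{-J}\}$, and repeat the last value to reach length $H$. There are at most $2^{H+2^J}\le e^{C/\epsilon}$ such monotone sequences, and $\Gamma\ge1$.

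The value of $\gamma$ at a grid point is a sum of at most one dyadic increment of each length. Define $c_h$ as the corresponding sum of recorded increments, and let $\mathcal C$ contain all tuples obtained in this way. Then

$$
\|c_h-\gamma(u_h)\|\le\sum_j2^{-j}t_j+C2^{-J}\lesssim\epsilon.
$$

Up to a null set, $S_h\triangle\{\theta>c_h\}$ lies in $\{|f_h|\le|c_h-\gamma(u_h)|\}$. Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 1

Put

$$
\epsilon=(\Gamma/n)^{1/3},\qquad w=V+\Gamma/\epsilon,\qquad\eta=\sqrt{(w+x)/n}.
$$

Then $\epsilon\le\eta\le\epsilon+\sqrt{(V+x)/n}$. We may assume $\eta\le1$. Take $H\le n$ and $\mathcal C$ from Proposition 3.

Consider all sets $S\setminus S'$, $S\triangle S'$ and $S\triangle\{\theta>c_h\}$, where $S,S'\in\mathcal H$, $\theta\in\mathcal F_1$, and $c_h$ is a component of a tuple in $\mathcal C$. By Lemma 3, they form a class of VC dimension $\lesssim w$. By (F4), with probability at least $1-e^{-x}$,

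$$
|\mathbb P_n(E)-\mathbb P_X(E)|\le C\eta\quad\text{for all these sets }E. \tag{3}
$$

We work on this event.

*Step 1: a candidate skeleton.* Let $K\ge0$ be the least integer with $2^{-K-1}\le\eta$, so that $2^{-K}\ge\eta$. Let $\Psi$ consist of the functions

$$
\psi=\frac1H\Big(j+\sum_{h\le m}\mathbb 1\{\theta>c_h\}\Big),\qquad j,m\ge0,\quad j+m\le H,\quad\theta\in\mathcal F_1,\quad(c_h)\in\mathcal C.
$$

Let $\mathcal G$ be the set of sample vectors of all functions $\sum_{k=-K}^K\mathbb 1_{E_k}\psi_k$. Here $\psi_k\in\Psi$, the sets $E_k$ partition $\mathcal X$, each $E_k$ is a difference of two members of $\mathcal H$, and $Q(E_k)\le2^{-|k|}$.

*Step 2: $\operatorname{App}(\mathcal G)\lesssim\kappa\eta$.* Let $g\in\mathcal M(\mathcal X)$ and $S_h=\{g\ge h/H\}$, so that $S_0=\mathcal X$ and $S_{H+1}=\emptyset$. Let $h_0$ be the last index with $Q(S_h)>1/2$. For $1\le k\le K$, put

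$$
I_k=\{h>h_0:Q(S_h)\in(2^{-k-1},2^{-k}]\},\qquad I_{-k}=\{h\le h_0:1-Q(S_h)\in(2^{-k-1},2^{-k}]\}.
$$

Replace each remaining $S_h$ by $\mathcal X$ if $h\le h_0$, and by $\emptyset$ otherwise. Each replacement changes a set of $Q$-measure at most $\eta$, and the chain stays nested. By (3), the function $g'=H^{-1}\sum_{h=1}^H\mathbb 1_{S_h}$ satisfies $|g-g'|_n\lesssim\kappa\eta$.

Put $E_0=S_{h_0}\setminus S_{h_0+1}$. If $I_k=\{a,\dots,b\}$, put $E_k=S_a\setminus S_{b+1}$ for $k>0$, and $E_k=S_{a-1}\setminus S_b$ for $k<0$. If $I_k$ is empty, put $E_k=\emptyset$. These sets partition $\mathcal X$ according to the value of $g'$, and $Q(E_k)\le2^{-|k|}$.

On $E_0$ the function $g'$ is constant. On any other nonempty $E_k$,

$$
Hg'=a-1+\sum_{h\in I_k}\mathbb 1_{S_h}.
$$

The chain $(S_h)_{h\in I_k}$ is short. Replace its sets by the approximations from Proposition 3 to obtain $\psi_k\in\Psi$. By (3), each of the at most $H$ replacements affects a set of empirical measure $\lesssim\kappa\epsilon+\eta$. Each has weight $1/H$, so the claim follows.

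*Step 3: $\operatorname{Rad}(\mathcal G)\lesssim\kappa\eta$.* Fix $u\in\mathcal G$. For fixed $j$, $m$ and $(c_h)$, the value $\psi(X_i)$ is a nondecreasing function of $\theta(X_i)$. Each of the conditions $\psi(X_i)>u_i$ and $\psi(X_i)<u_i$ therefore compares $\theta(X_i)$ with a fixed, possibly infinite, threshold. By Lemma 3, as $E_k$ and $\psi$ vary, the index sets

$$
\{i:X_i\in E_k,\ \psi(X_i)>u_i\},\qquad\{i:X_i\in E_k,\ \psi(X_i)<u_i\}
$$

form a class $\mathcal I_k$ of VC dimension $\lesssim w$. By (3) and $\eta\le2^{-K}$, each has at most $nq_k$ elements, where $q_k=\min(1,C\kappa2^{-|k|})$. Dudley's entropy integral and (F4) give

$$
\mathbb E_\varepsilon\max_{I\in\mathcal I_k}\frac1n\Big|\sum_{i\in I}\varepsilon_i\Big|\lesssim\sqrt{\frac wn}\int_0^{\sqrt{q_k}}\sqrt{\log(e/t)}\,dt\lesssim\eta\,q_k^{1/4}.
$$

Summing over $k$ proves the claim. By minimality,

$$
\operatorname{App}(\hat{\mathcal G})+\operatorname{Rad}(\hat{\mathcal G})\lesssim\kappa\eta. \tag{4}
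$$

*Step 4: the tests.* Fix $g\in\mathcal M(\mathcal X)$ within $1/n$ of the infimum in the theorem. Condition on the predictors, and let $u\in\hat{\mathcal G}$ be closest to $g$. Put

$$
\xi=\max_{v\in\hat{\mathcal G}}\frac1n\sum_i\operatorname{sgn}(v_i-u_i)\,(Y_i-\mu(X_i)).
$$

Symmetrization with an independent copy of the labels, followed by contraction, gives $\mathbb E\xi\le\operatorname{Rad}(\hat{\mathcal G})$. By the bounded differences inequality, $\xi\le\operatorname{Rad}(\hat{\mathcal G})+\eta$ with probability at least $1-e^{-x}$.

For every $v\in\hat{\mathcal G}$,

$$
T(u,v)\le\xi+|u-\mu|_n-\tfrac12|u-v|_n .
$$

The choice of $\hat v$ gives $-T(u,\hat v)=T(\hat v,u)\le\max_vT(u,v)$. Combining the two inequalities,

$$
|\hat v-u|_n\le4\xi+4|u-\mu|_n. \tag{5}
$$

Step 3 of the algorithm then yields

$$
|\hat\mu-g|_n\le2|\hat v-g|_n+1/n\le8|g-\mu|_n+8\xi+10\operatorname{App}(\hat{\mathcal G})+1/n.
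$$

*Step 5: return to the population.* Hoeffding's inequality gives $|g-\mu|_n\le\|g-\mu\|_1+\eta$ with probability at least $1-e^{-x}$. Moreover,

$$
|\hat\mu-g|=\int_0^1\mathbb 1_{\{\hat\mu\ge\pi\}\triangle\{g\ge\pi\}}\,d\pi,
$$

so (3) gives $\|\hat\mu-g\|_1\le|\hat\mu-g|_n+C\eta$. Together with (4), this proves $\|\hat\mu-\mu\|_1\le9\|g-\mu\|_1+C\kappa\eta$. ∎

### A.5 Proof of Corollary 1

Condition on the first half of the sample, and apply (5) with $u$ equal to the best candidate. Hoeffding's inequality and a union bound control $\xi$, and the differences between empirical and population errors, by $C\sqrt{(\log(2N)+x)/n}$. This proves the displayed bound.

For adaptation, run Algorithm 1 for the at most $n^3$ triples with entries at most $n$. The extra error is absorbed, because $\sqrt{\log n/n}\lesssim(\Gamma/n)^{1/3}$. For any other triple, $V>n$ and the claim is trivial.

For the last assertion take $N=2$. When $x\lesssim nt_n$, the selection error is $\lesssim\sqrt{t_n}\le1/H+Ht_n$. ∎

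### A.6 Proof of Theorem 2

The upper bounds follow by integrating Theorem 1 over $x$. In the unrestricted case, $V\asymp D$ and $\Gamma_{\rm lc}\asymp\sqrt D$. For the lower bounds we use Lemma 5(b).

*(a)* We use the Varshamov–Gilbert bound [16, Lemmas 4.7 and 4.10]. For $1\le m\le N$, it gives a family of at least two vectors in $\{0,\pm1\}^N$, each with $m$ nonzero entries. Their pairwise Hamming distances are at least $m/4$, and the log-cardinality is $\asymp m\log(eN/m)$.

Assume $s_1\ge s_2$ by symmetry. Place these vectors in matrices $U$ with $U_{11}=0$ in three ways:

- in the first column, with $(m,N)=(s_1-1,d_1-1)$;
- in the first row, with $(m,N)=(s_2-1,d_2-1)$;
- in the upper left $s_1\times r$ block, with $m=N=rs_1-1$.

Take $z=\sqrt3X_{11}$, $u=(c_1/m)\langle U,X\rangle$ and $\tau=c_1/\sqrt m$. Then $|u|\le1$ on the cube, and the span of $z$ and $u$ lies in $\mathcal F_1$. Also $\|u\|\le\tau$ and $\|u-u'\|\ge\tau/4$. Summed over the three families, $A\asymp V$ and $A\tau\asymp\Gamma_{\rm iid}$. The largest of the three lower bounds proves (a).

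*(b)* The unrestricted model is affine invariant, so assume that $Q$ is isotropic in $\mathbb R^D$. Let $z$ be the first coordinate. A $1/4$-packing of the unit ball of $e_1^\perp$, multiplied by a small enough number, gives a family with $A\asymp D$. This yields the term $\sqrt{D/n}$.

For the other term, let $P$ be the polar body of $\mathcal X-\mathcal X$. Every $\beta\in P$ satisfies $|\langle\beta,X\rangle|\le1$ on $\mathcal X$, and hence $|\beta|\le1$. We use three classical volume bounds [17]:

- $\operatorname{vol}\mathcal X\le(2\pi e)^{D/2}$, because the Gaussian maximizes entropy for a given covariance;
- $\operatorname{vol}(\mathcal X-\mathcal X)\le4^D\operatorname{vol}\mathcal X$ (Rogers–Shephard);
- $\operatorname{vol}P\cdot\operatorname{vol}(\mathcal X-\mathcal X)\ge(c/D)^D$ (Bourgain–Milman).

They give $\operatorname{vol}P\ge(c/D)^D$. The central section $P'=P\cap e_1^\perp$ is the largest of its parallel sections, so $\operatorname{vol}_{D-1}P'\ge\frac12\operatorname{vol}P$. Comparing volumes, at least $e^D$ balls of radius $t_0=c/\sqrt D$ are needed to cover $P'$.

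Inequality (2) holds for any bounded set. So for some $j\ge0$ and $t=2^jt_0$, there is a set $\mathcal B\subset P'$ with pairwise distances in $[t,4t]$ and $\log|\mathcal B|\ge2^{-j-1}D$. In particular $|\mathcal B|\ge2$, and hence $t\le2$. Fix $\beta_0\in\mathcal B$, and take

$$
u=\frac{c_1}8\langle\beta-\beta_0,X\rangle\quad(\beta\in\mathcal B),\qquad\tau=c_1t/2 .
$$

Lemma 5(b) applies, with $A\tau\gtrsim Dt_0\asymp\sqrt D$. ∎

### A.7 Proof of Theorem 3

Let $Q$ be uniform on the cube. Take the largest of the three families in the proof of Theorem 2(a), so that $A\asymp V$. This time put

$$
u=\tau\langle U,X\rangle/\sqrt m,\qquad\tau=c/\sqrt{\log n},
$$

with $c$ small. The hypothesis on $n$ ensures that $n\tau^2\ge A$ and that $n$ is large. Lemma 5(a) provides functions $\mu_\omega$, indexed by $\omega=(u_1,\dots,u_K)$ with $K\le n$. Under the design $Q$, one of them makes $\check\mu$ err by $\gtrsim(V\tau/n)^{1/3}$ with probability at least $1/7$.

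For this $\omega$, let $\mathcal X$ be the part of the cube on which $|u_k|\le1$ for all $k$. By (6), $\mu_\omega\in\mathcal M(\mathcal X)$. Hoeffding's inequality gives

$$
1-Q(\mathcal X)\le2Ke^{-1/(2\tau^2)}\le n^{-2}.
$$

Replacing $Q$ by the uniform law on $\mathcal X$ changes the law of the sample by at most $1/n$ in total variation. It lowers the loss by at most $n^{-2}$. The claim follows. ∎

## B Auxiliary lemmas

We quote the following results.

- **(F1)** An isotropic log-concave density on $\mathbb R^2$ is at most $Ce^{-c|z|}$ everywhere, and at least $c$ on $|z|\le1/9$ [18, 19].
- **(F2)** If $p$ is a positive log-concave density on $\mathbb R^2$, then $v\mapsto(\int_0^\infty t\,p(tv)\,dt)^{-1/2}$ is convex (Ball's theorem; see [17, Section 2.5]).
- **(F3)** For $N\ge m$, any $N$ quadratic polynomials in $m$ variables produce at most $(16eN/m)^m$ sign vectors (Warren's theorem; see [20]).
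- **(F4)** Let a class of sets have VC dimension at most $v$, where $v\ge1$. For $t\le1$ and any probability measure, a subfamily whose pairwise symmetric differences have measure at least $t$ has at most $(C/t)^v$ members [21]. Consequently, $\sup_E|\mathbb P_n(E)-\mathbb P(E)|\le C\sqrt{(v+x)/n}$ with probability at least $1-e^{-x}$.
- **(F5)** A $t$-separated set $\mathcal B$ satisfies $t\sqrt{\log|\mathcal B|}\lesssim\mathbb E\max_{\beta\in\mathcal B}\langle G,\beta\rangle$ for standard Gaussian $G$ (Sudakov; see [16]). An $m_1\times m_2$ matrix $W$ with i.i.d. centered entries satisfies $\mathbb E\|W\|_{\rm op}\lesssim\sqrt{m_1+m_2}\,(\mathbb EW_{11}^4)^{1/4}$ [22].
- **(F6)** An isotropic log-concave vector $Z$ satisfies $\sum_{j,k}(\mathbb EZ_iZ_jZ_k)^2\le8$ for every $i$ (Letwin [23]; see also [24, Corollary A.4], which follows Chen and Klartag).
- **(F7)** If $N\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac12\log N$, every test errs with probability at least $1/7$ under one of them (Birgé; see [16, Corollary 2.18]).

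Fact (F6) comes from recent preprints. It is used only in Lemma 4, and hence only for upper bounds involving $\Gamma_{\rm lc}$.

**Lemma 1** (Ratios of affine functions). For affine $u\ne0$ and $v$, we have $Q(|u|\le|v|)\le C\|v\|/\|u\|$.

*Proof.* Let $\|u\|=1$ and $\|v\|=\delta$. Choose an isotropic pair $Z$ of affine functions such that $u=a+\sigma Z_1$ with $\sigma\ge0$, and $v\in\operatorname{span}(1,Z_1,Z_2)$. Then $a^2+\sigma^2=1$ and $|v|\le\delta(1+|Z|)$.

On the annulus $j\le|z|<j+1$, the event implies $|a+\sigma z_1|\le\delta(j+2)$. We claim that this part of the annulus has area at most $8\delta(j+2)^3$. If $\delta(j+2)>1/2$, the whole disc of radius $j+1$ is that small. Otherwise, if the part is nonempty, then $1\le|a|+\sigma\le\frac12+\sigma(j+2)$. The part then lies in a strip of width at most $4\delta(j+2)^2$, which proves the claim. Now sum over $j$ using (F1). ∎

**Lemma 2** (Pencils of halfspaces). Let $f$ and $\Delta\ne0$ be affine. Suppose $f$ takes both signs on $\mathcal X$, and $\Delta\ge0$ on $\mathcal X$. Then $t\mapsto1/Q(f>t\Delta)$ is convex.

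*Proof.* Let $(U,W)=(f(X),\Delta(X))+\sigma G$, where $X\sim Q$ and $G$ is an independent standard Gaussian pair. This vector has a positive log-concave density $p$. By a change of variables,

$$
\phi(t):=\mathbb P(U>tW,\ W>0)=\int_t^\infty b(s)^{-2}ds,\qquad b(s)=\Big(\int_0^\infty w\,p(sw,w)\,dw\Big)^{-1/2}.
$$

By (F2), $b$ is convex. Where $b'(t)>0$, bounding $b$ below by its tangent gives $\phi(t)\le1/(b(t)b'(t))$. Thus $(b\phi)'=b'\phi-1/b\le0$ almost everywhere. It follows that $(1/\phi)'=(b\phi)^{-2}$ is nondecreasing, so $1/\phi$ is convex. Let $\sigma\to0$, noting that $Q(\Delta=0)=Q(f=t\Delta)=0$. ∎

**Lemma 3** (Sign patterns). Let $N\ge V$, let $L_1,\dots,L_N$ be linear functionals on the affine functions, and let $b_i\in\mathbb R$. As $f$ ranges over $\mathcal F_8$, the vector $(\operatorname{sgn}(L_if-b_i))_{i\le N}$ takes at most $(eN/V)^{CV}$ values.

Consequently, a union of $e^w$ classes, each formed from such threshold sets by a bounded number of Boolean operations, has VC dimension $\lesssim V+w$.

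*Proof.* There are at most $e^{8V}$ choices of $\min(8s_1,d_1)$ rows and $\min(8s_2,d_2)$ columns. On each such block, factor the coefficient matrix as $UW^T$, where $U$ and $W$ have $8r$ columns. The quantities $L_if-b_i$ become quadratic polynomials in at most $65V$ variables. Pad to $\lceil65V\rceil$ variables and $66N$ polynomials, and apply (F3).

For the second claim, shattering $N\ge V$ points requires $2^N\le e^w(eN/V)^{CV}$. This forces $N\lesssim V+w$. ∎

**Lemma 4** (Gaussian comparison). Let $Z$ be isotropic and log-concave in $\mathbb R^D$, and let $G$ be standard Gaussian. Let $\Phi\ge0$ be convex, positively homogeneous and $L$-Lipschitz. For every even $p\ge2$,

$$
\mathbb E\Phi(G)\le C\sqrt p\;\mathbb E\Phi(Z)+L\sqrt D\,2^{-p/2}.
$$

*Proof.* By approximation, assume that $Z$ has compact support. Eldan's stochastic localization [14, Section 2] gives random log-concave measures $\nu_t$, where $\nu_0$ is the law of $Z$ and $\mathbb E\nu_t=\nu_0$. For a Brownian motion $W$, their means $a_t$ and covariances $\Sigma_t$ satisfy

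$$
da_t=\Sigma_t^{1/2}dW_t,\qquad d\Sigma_t=\int(z-a_t)^{\otimes2}\langle\Sigma_t^{-1/2}(z-a_t),dW_t\rangle\,\nu_t(dz)-\Sigma_t\,dt.
$$

Let $\lambda_i$ be the eigenvalues of $\Sigma_t$, and put $e_i=|\lambda_i-1|$ and $F_t=\operatorname{tr}(\Sigma_t-I)^p$. Let $\xi_{ijk}$ be the third moments of the standardized measure $\nu_t$ in the eigenbasis. Itô's formula bounds the drift of $F_t$ by

$$
p\sum_ie_i^{p-1}\lambda_i+\frac{p^2}2\sum_{i,j,k}\max(e_i,e_j)^{p-2}\lambda_i\lambda_j\xi_{ijk}^2\le9p^2\sum_ie_i^{p-2}(1+e_i)^2\le225p^2(F_t+D4^{-p}).
$$

The first inequality uses (F6), and the second uses $1+e_i\le5\max(e_i,1/4)$. All coefficients are bounded, so the martingale part has mean zero. Grönwall's inequality gives

$$
\mathbb EF_t\le D(3/8)^p\qquad\text{for }t\le t_*=\frac{\log(3/2)}{225p}.
$$

For these $t$, the expected number of eigenvalues below $1/4$ is therefore at most $D2^{-p}$.

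Let $R_t$ be $\Sigma_t^{1/2}$ with every eigenvalue below $1/2$ raised to $1/2$, and put $v=\int_0^{t_*}R_t\,dW_t$. The Itô isometry gives $\mathbb E|v-a_{t_*}|^2\le t_*D2^{-p}/4$.

By [13, Proposition 3.2], a bounded continuous adapted integrand with $R_tR_t^T\succeq I/4$ satisfies $\mathbb E\Phi(v)\ge\mathbb E\Phi(W_{t_*}/2)$ for convex $\Phi$ of polynomial growth. Jensen's inequality gives $\mathbb E\Phi(a_{t_*})\le\mathbb E\Phi(Z)$. Hence

$$
\frac{\sqrt{t_*}}2\,\mathbb E\Phi(G)\le\mathbb E\Phi(Z)+\frac L2\sqrt{t_*D}\,2^{-p/2}.\qquad∎
$$

**Lemma 5** (Testing lower bounds). There is a universal $c_1\in(0,1]$ for which the following holds. Let the design be $Q$, and let $z$ be a centered affine function with $\|z\|=1$. Let $\mathcal U$ be a finite set of at least two centered affine functions, each uncorrelated with $z$. Suppose that $\|u\|\le\tau\le c_1$ and $\|u-u'\|\ge\tau/4$ for distinct $u,u'\in\mathcal U$. Put $A=\log|\mathcal U|$.

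(a) Suppose $n\tau^2\ge A$. For some $K\lesssim n^{1/3}$, consider the functions $\mu_\omega$, $\omega\in\mathcal U^K$, constructed below. Under one of them, any given estimator has error $\gtrsim(A\tau/n)^{1/3}$ with probability at least $1/7$.

(b) Suppose that $|u|\le1$ on $\mathcal X$ and $\operatorname{span}(z,u)\subset\mathcal F_1$ for each $u\in\mathcal U$. Then, for all $n$, the minimax risk over $\mathcal M(\mathcal X)$ is $\gtrsim\min\{1,(A\tau/n)^{1/3}+(A/n)^{1/2}\}$.

*Proof.* (a) Divide $[0,1/20]$ into $K$ equal intervals $J_k$. On $J_k$, let $\Lambda(t)$ be the distance to the nearer endpoint. Let $\bar u$ denote $u$ truncated to $[-1,1]$.

Fix $\omega=(u_1,\dots,u_K)$. When $z(X)\in J_k$, define $\zeta_\omega(X)$ as the solution $t\in J_k$ of

$$
t+\tfrac12\Lambda(t)\,\bar u_k(X)=z(X).
$$

The left side fixes the endpoints of $J_k$ and has slope in $[1/2,3/2]$, so there is exactly one solution. Put $\zeta_\omega=0$ when $z<0$, and $\zeta_\omega=1/20$ when $z>1/20$. Define $\mu_\omega=1/2+\zeta_\omega$. On the region where $|u_k|\le1$ for all $k$,

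$$
\{\mu_\omega\ge1/2+t\}=\{z-t-\tfrac12\Lambda(t)u_k\ge0\}\qquad\text{for }t\in J_k,\ t>0. \tag{6}
$$

All other level sets are trivial.

The defining equation gives $\Lambda(\zeta_\omega)\ge\frac23\Lambda(z)$. With the slope bounds, this yields, on $\{z\in J_k\}$,

$$
\tfrac29\Lambda(z)\,|\bar u_k-\bar u_k'|\le|\mu_\omega-\mu_{\omega'}|\le|u_k-u_k'|/K.
$$

For a centered affine $v$ that is uncorrelated with $z$, (F1) gives

$$
\mathbb E_Q[v^2\mathbb 1\{z\in J_k\}]\lesssim\|v\|^2/K,\qquad\mathbb E_Q[\Lambda(z)|v|\mathbb 1\{z\in J_k\}]\gtrsim\|v\|/K^2.
$$

Hence $\|\mu_\omega-\mu_{\omega'}\|^2\lesssim\tau^2/K^2$. The divergence between the corresponding sample laws is $\lesssim n\tau^2/K^2$. Since $|u-\bar u|\le u^2$, each $k$ with $u_k\ne u_k'$ contributes at least $(c\tau-C\tau^2)/K^2$ to the $L_1$ distance. This is $\gtrsim\tau/K^2$ if $c_1$ is small enough.

The Gilbert bound gives a subset of $\mathcal U^K$ with log-cardinality at least $KA/4$ and pairwise Hamming distances at least $K/8$. Its functions are $c\tau/K$-separated in $L_1$. Take $K=\lceil(Cn\tau^2/A)^{1/3}\rceil$, with $C$ large enough for (F7) to apply. Then $\tau/K\asymp(A\tau/n)^{1/3}$, which proves (a).

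(b) Consider $\mu_u=\frac12+\delta\tanh(u/\tau)\in\mathcal M(\mathcal X)$, where $\delta=c\min(1,\sqrt{A/n})$. For $u\ne u'$, Chebyshev's inequality and Lemma 1 show that, with $Q$-probability at least $1/4$,

$$
|u|\le2\tau,\qquad|u'|\le2\tau,\qquad|u-u'|\ge c\tau.
$$

So the functions $\mu_u$ are $c\delta$-separated in $L_1$. The divergences are $\lesssim n\delta^2$, and (F7) gives the lower bound $c\delta$.

If $n\tau^2<A$, then $(A\tau/n)^{1/3}\le\sqrt{A/n}$, and this bound suffices. Otherwise we also use (a), whose functions belong to $\mathcal M(\mathcal X)$ by (6). ∎
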